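# From Dynamic Regret to Forgetting-Factor Regret: A Square-Root Law for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how small the dynamic regret of an online convex optimization problem must be to guarantee that its minimizers can be tracked. The minimizers form a stationary process, the losses are arbitrary smooth and strongly convex functions with these minimizers, and one noisy gradient is observed per round. We convert any algorithm with dynamic regret $D_T$ into one whose forgetting-factor regret is of order $D_T^2/T$, up to logarithmic factors. We also show that dynamic regret $o(\sqrt T)$ yields a single algorithm whose forgetting-factor regret tends to zero. Both results are sharp up to logarithmic factors. In particular, there is a scalar stationary process that admits dynamic regret $O(\sqrt T\log^{10}T)$ and that no algorithm can track. This holds with losses fixed in advance, Gaussian noise, and any condition number above one. For condition number one, every sublinear dynamic regret suffices.**

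***Index Terms*—Dynamic regret, forgetting-factor regret, lower bounds, online convex optimization, tracking.**

## I. Introduction

In online convex optimization (OCO), an algorithm chooses a point $x_t$ of a convex set $X$ at each time $t$, suffers the loss $f_t(x_t)$, and receives information on $f_t$. When the minimizers $x_t^*$ move, the usual performance index is the dynamic regret

$$\text{regret}_T^D=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).\tag{1}$$

It has been bounded through the path length [2], the variation of the losses [3], and the deviation from a family of dynamical models [4]. Such bounds do not ensure accuracy at a given instant. Liu, Zhao, and Yin [1] therefore proposed the forgetting-factor regret

$$\text{regret}_T^F=\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \rho\in(0,1),\tag{2}$$

which dominates the terminal error. They proved that it vanishes for several classical algorithms when the variation of the problem dies out. The index has since been studied for networks [5] and games [6]. Other per-round bounds cover slowly varying problems [7], [8], and [9] treats costs whose parameters follow unknown linear dynamics. Each of these works analyzes particular algorithms under a particular model of motion.

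It is noted in [1] that a vanishing (2) implies a sublinear (1), while an error sequence may have a sublinear sum without tending to zero. This leaves open whether tracking is a harder *problem*. If some algorithm has small dynamic regret, does some algorithm track the minimizers? The question needs an assumption of homogeneity in time.

*Example:* Let $f_t(x)=(x-x_t^*)^2$, where $x_t^*$ is an independent random sign when $t$ is a power of two and is zero otherwise. Playing zero gives dynamic regret $O(\log T)$, but no algorithm is accurate at the exceptional instants.

We exclude exceptional instants by letting $\{x_t^*\}$ be an arbitrary stationary process. As in [1, Sec. II-D], only the minimizers follow a stochastic model, and the shapes of the losses are unknown and arbitrary. For known quadratic losses, a random starting time turns dynamic regret $D_T$ into terminal error $D_T/T$, as in online-to-batch conversion [10]. The parallel drawn in [1, Remark 4] with linear tracking theory [11] suggests the same for OCO. We show that the correct order is $D_T^2/T$.

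The article makes three contributions.

1) Any algorithm with dynamic regret at most $D_T\ge1$ is converted into one with forgetting-factor regret $O(D_T^2\log^2T/T)$, with constants independent of the dimension (Theorem 1).
2) Dynamic regret $o(\sqrt T)$, even in expectation and along a subsequence, yields a horizon-free algorithm with $\mathbb E[\text{regret}_T^F]\to0$ (Theorem 2).
3) The order $D_T^2/T$ is optimal up to logarithmic factors throughout the range $1\le D_T\le\sqrt T$. Tracking can be impossible when the dynamic regret is $O(\sqrt T\log^{10}T)$ (Theorem 3).

To our knowledge, neither such a conversion nor such a separation was known. The closest result concerns classification. Hanneke et al. [12] showed that replacing a fraction $\eta$ of the data can force an error of order $\eta$ times the VC dimension at a targeted test point. In our problem no data are replaced, and the dynamic regret plays the roles of both the dimension and the corruption budget.

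Several tools are borrowed. The upper bounds use surrogate losses of MetaGrad type [13], the information bounds of [14], and noise addition as in private prediction and certified robustness [15], [16]. The lower bound uses nearly orthogonal vectors as in work on misspecified linear models [17], [18], and an adaptive version of the principle that bounded independence plus noise fools products [19]. That seemingly helpful changes of a model can move a recovery threshold is known from [20].

Section II formulates the problem and proves the theorems. Section III gives examples, Section IV concludes, and the Appendix contains auxiliary lemmas.

*Notation:* We write $u_{a:b}=(u_a,\dots,u_b)$. The norm is Euclidean, and $\|u\|^2=\sum_t\|u_t\|^2$ for a sequence. KL denotes relative entropy, TV total variation distance, and $\Phi$ the standard normal distribution function, applied coordinatewise. Positive constants $c,C$ may change from line to line. They depend only on $\rho$ and on $M,\sigma,L,v$ below.

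## II. Forgetting-Factor Regret in Terms of Dynamic Regret

We use the following assumptions.

A1) The set $X\subset\mathbb R^d$ is compact and convex, with diameter $M>0$.

A2) Each $f_t$ is $\sigma$-strongly convex on $X$ and has an $L$-Lipschitz gradient, which vanishes at $x_t^*\in X$.

A3) The sequence $x^*=\{x_t^*\}$ is drawn before the first round. The loss $f_t$ may depend on all of $x^*$ and on the whole history, including $x_t$. The algorithm observes only $g_t=\nabla f_t(x_t)+\epsilon_t$. Given $x^*$, the history, and $f_t$, we have $\mathbb Ee^{\langle w,\epsilon_t\rangle}\le e^{v^2\|w\|^2/2}$ for all $w$, where $v>0$.

A4) The process $x^*$ is strictly stationary.

By A2), the gap $f_t(x)-f_t(x_t^*)$ lies between $\frac\sigma2\|x-x_t^*\|^2$ and $\frac L2\|x-x_t^*\|^2$. The algorithm to be converted needs a regret guarantee only on the simplest admissible losses.

*Definition 1:* Let $\mathcal A$ be a possibly randomized algorithm, which may use its horizon $n$. For $u\in X^n$, let $D_n(u)$ be its expected dynamic regret on the losses $\frac\sigma2\|x-u_t\|^2$ with independent $N(0,v^2I)$ noises. A pair $(n,r)$ with $0<r\le1/e$ is a *regret certificate* if

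$$\mathbb P\{1+D_n(x_{1:n}^*)>r\sqrt n\}\le r^2.\tag{3}$$

A bound $D_n\le D$ for all possible trajectories gives $r=(1+D)/\sqrt n$. A bound $\mathbb ED_n(x^*_{1:n})\le D$ gives $r=((1+D)/\sqrt n)^{1/3}$ by Markov's inequality. In both cases $r$ must be at most $1/e$. Note that (3) forces $r\sqrt n\ge1$.

Our algorithms use $\mathcal A$, its certificates, and the constants. They need no other knowledge of the law of $x^*$.

### A. Exponential Weights Built From a Given Algorithm

For a probability measure $Q$ on $X^n$, define

$$\Gamma_Q(u)=\min_\nu\Big\{\mathrm{KL}(\nu\|Q)+\int\|w-u\|^2\,\nu(dw)\Big\}.\tag{4}$$

The minimum is over probability measures and is attained by Lemma A1a).

*Lemma 1:* Let $Q$ be the law of the points $x_{1:n}$ chosen by $\mathcal A$ when it receives independent $N(0,v^2I)$ vectors in place of gradients. Then $\Gamma_Q(u)\le(\sigma/v^2+2/\sigma)D_n(u)$ for every $u\in X^n$.

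*Proof:* Let $\nu$ be the law of $x_{1:n}$ in the experiment of Definition 1. Then $\int\|w-u\|^2d\nu=2D_n(u)/\sigma$. The conditional means of the feedback in the two experiments differ by $\sigma(x_t-u_t)$. By the chain rule and data processing,

$$\mathrm{KL}(\nu\|Q)\le\frac{\sigma^2}{2v^2}\int\|w-u\|^2d\nu=\frac{\sigma}{v^2}D_n(u).\qquad\blacksquare$$

Conversely, any $Q$ gives an algorithm for all admissible losses, and that algorithm may skip rounds.

---

**Algorithm 1:** Exponential Weights With Skipped Rounds.

**Initialization:** $Q_1=Q$ and $\eta=\min\{1/(2LM^2),\ \sigma/(2L^2M^2+8v^2)\}$.

**For** $t=1,\dots,n$, compute $z_t=\int w_t\,Q_t(dw)$ and receive $b_t\in\{0,1\}$.

If $b_t=0$, set $Q_{t+1}=Q_t$.

If $b_t=1$, play $x_t=z_t$ and set $Q_{t+1}(dw)\propto e^{-\ell_t(w_t)}Q_t(dw)$, where

$$\ell_t(x)=\eta\langle g_t,x-z_t\rangle+\frac{\eta\sigma}2\|x-z_t\|^2.$$

---

*Lemma 2:* Assume A1)–A3), condition on $x^*$, and let $\delta\in(0,1)$. With probability at least $1-2\delta$,

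$$\sum_{t=1}^nb_t\|z_t-x_t^*\|^2\le C\big(\Gamma_Q(x^*_{1:n})+\log(1/\delta)\big).\tag{5}$$

If each $b_t$ is a fresh Bernoulli variable with mean $\beta>0$, then with probability at least $1-3\delta$,

$$\sum_{t=1}^n\|z_t-x_t^*\|^2\le \frac C\beta\big(\Gamma_Q(x^*_{1:n})+\log(1/\delta)\big).\tag{6}$$

The same bounds hold for a run stopped at a fixed earlier time.

*Proof:* Put $W_t=\int\exp(-\sum_{i\le t}b_i\ell_i(w_i))\,Q(dw)$. Suppose $b_t=1$, and for $x\in X$ let $a=-\eta\langle\nabla f_t(z_t),x-z_t\rangle$. Since $\|\nabla f_t\|\le LM$, we have $|a|\le1/2$. By A3) and the choice of $\eta$, the conditional expectation of $e^{-\ell_t(x)}$ is at most

$$\exp\Big(a+\frac{\eta^2v^2-\eta\sigma}2\|x-z_t\|^2\Big)\le e^{a-a^2}\le1+a.$$

With $x=w_t$, the right side has mean one under $Q_t$. Hence $W_t$ is a supermartingale, and $\log W_n\le\log(1/\delta)$ with probability at least $1-\delta$.

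Let $\nu$ attain (4) for $u=x^*_{1:n}$. Set

$$e_t=\|z_t-x_t^*\|,\qquad q_t^2=\int\|w_t-x_t^*\|^2d\nu,\qquad\bar w_t=\int w_t\,d\nu.$$

When $b_t=1$, A2) gives

$$-\frac1\eta\int\ell_t(w_t)\,d\nu\ge\sigma e_t^2-Le_tq_t-\frac\sigma2(e_t+q_t)^2+\langle\epsilon_t,z_t-\bar w_t\rangle.$$

We have $\|z_t-\bar w_t\|\le e_t+q_t$ and $\eta v^2\le\sigma/8$. Thus A3) and the exponential Markov inequality give, with probability at least $1-\delta$,

$$\sum_tb_t\langle\epsilon_t,z_t-\bar w_t\rangle\ge-\frac\sigma{16}\sum_tb_t(e_t+q_t)^2-\frac{\log(1/\delta)}\eta.$$

By Young's inequality, $\sigma e_t^2-Le_tq_t-\frac{9\sigma}{16}(e_t+q_t)^2\ge\frac\sigma4e_t^2-Cq_t^2$. By Lemma A1a), $\log W_n\ge-\sum_tb_t\int\ell_t\,d\nu-\mathrm{KL}(\nu\|Q)$. Together these yield

$$\frac\sigma4\sum_tb_te_t^2\le C\sum_tq_t^2+\frac{\mathrm{KL}(\nu\|Q)+2\log(1/\delta)}\eta,$$

which is (5).

For $a\in[0,1]$ we have $\mathbb Ee^{-b_ta}\le e^{-\beta a/2}$. Therefore $\exp(\sum_{i\le t}(\beta/2-b_i)e_i^2/M^2)$ is a supermartingale. With probability at least $1-\delta$, it follows that $\beta\sum_te_t^2\le2\sum_tb_te_t^2+2M^2\log(1/\delta)$. This proves (6). Every step also applies to an initial segment of the run. ■

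### B. Forgetting-Factor Regret With a Given Horizon

The errors allowed by (5) may concentrate on any chosen instant. We therefore treat $z_t$ as data and add Gaussian noise that is large enough to mask all of these errors at once.

Fix $s>0$. Let $\Pi_l(y_{1:l-1})$ be the posterior mean of $w_l$ in the model $w\sim Q$, $y_i=w_i+s\xi_i$, where the $\xi_i$ are independent $N(0,I)$ vectors. Then $\Pi_l$ takes values in $X$.

---

**Algorithm 2:** Smoothed Prediction at Time $t\ge n$.

**Input:** $Q$, $s$, and the points $z_{t-n+1:t-1}$.

Draw $l$ uniformly from $\{1,\dots,n\}$, draw fresh vectors $\xi_{1:l-1}$, and return

$$\hat x_t=\Pi_l(z_{t-l+1:t-1}+s\,\xi_{1:l-1}).$$

---

Define

$$\phi_l(u_{1:l})=\mathbb E\|\Pi_l(u_{1:l-1}+s\xi_{1:l-1})-u_l\|^2,\qquad p_t=\frac1n\sum_{l=1}^n\phi_l(x^*_{t-l+1:t}).$$

The quantity $p_t$ depends on the minimizers but not on the shapes of the losses.

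*Lemma 3:* Let $0<\delta\le1/e$, $R\ge\max\{1,M^2\}$, and $s^2=2R\log(1/\delta)$. For every $u\in X^n$,

$$\sum_{l=1}^n\phi_l(u_{1:l})\le3s^2\,\Gamma_Q(u).\tag{7}$$

If $\|z_{t-n+1:t-1}-x^*_{t-n+1:t-1}\|^2\le R$ with probability at least $1-8\delta$, then

$$\mathbb E\|\hat x_t-x_t^*\|^2\le5\,\mathbb Ep_t+9M^2\delta.\tag{8}$$

*Proof:* Let $N_u$ be the law of $u+s\xi$, and let $N_Q=\int N_w\,Q(dw)$. Data processing applied to $\nu(dw)N_u(dy)$ and $Q(dw)N_w(dy)$ gives

$$\mathrm{KL}(N_u\|N_Q)\le\mathrm{KL}(\nu\|Q)+\frac1{2s^2}\int\|w-u\|^2d\nu.$$

Hence $\mathrm{KL}(N_u\|N_Q)\le\Gamma_Q(u)$.

Under $N_Q$, the conditional law of $y_l$ given $y_{1:l-1}$ has mean $\Pi_l$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $s^2+M^2/4\le3s^2/2$. Apply Lemma A1a) with the best linear test function. It shows that the relative entropy of $N(u_l,s^2I)$ with respect to this conditional law is at least $\|u_l-\Pi_l\|^2/(3s^2)$. The chain rule now gives (7).

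For (8), condition on $x^*$, the past points $z_i$, and $l$, and suppose that the distance bound holds. Compare the laws of $z_{t-l+1:t-1}+s\xi$ and $x^*_{t-l+1:t-1}+s\xi$. Under the first, the log-likelihood ratio is $N(a^2/2,a^2)$ with $a^2\le R/s^2\le1/2$. It exceeds $3/2$ with probability at most $e^{-s^2/(2R)}=\delta$. The conditional mean squared error is thus at most $e^{3/2}\phi_l(x^*_{t-l+1:t})+M^2\delta$. Average this bound and add $8M^2\delta$ for the excluded event. ■

Now take a certificate $(n,r)$ and the measure $Q$ of Lemma 1, and set

$$k=r\sqrt n\ge1,\qquad\delta=r^2,\qquad\lambda=\log(1/\delta)\ge2.\tag{9}$$

By A4), $\mathbb Ep_t=n^{-1}\mathbb E\sum_l\phi_l(x^*_{1:l})$. By (3), (7), and Lemma 1, this is at most $Cs^2k/n+M^2\delta$. So (8) becomes

$$\mathbb E\|\hat x_t-x_t^*\|^2\le C\Big(r^2+\frac{R\lambda k}n\Big).\tag{10}$$

---

**Algorithm 3:** Conversion for a Horizon $T\ge2n$.

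**Initialization:** The parameters (9), $J=\min\{n,\lceil\lambda/(1-\rho)\rceil\}$, $R=C_0(k+\lambda)$ with a large constant $C_0$, and $s^2=2R\lambda$.

Play arbitrarily up to time $T-2n$.

Run Algorithm 1 on $(T-2n,T-n]$ and again on $(T-n,T]$, with $b_t=1$ for $t\le T-J$.

For $t>T-J$, set $b_t=0$ and play the output $\hat x_t$ of Algorithm 2.

---

*Theorem 1:* Assume A1)–A4), and let $(n,r)$ be a regret certificate with $2n\le T$. Then Algorithm 3 satisfies

$$\mathbb E[\text{regret}_T^F]\le Cr^2\log^2(1/r).\tag{11}$$

In particular, if $T\ge2$ and $D_{\lfloor T/2\rfloor}\le D$ almost surely, then $\mathbb E[\text{regret}_T^F]\le C(1+D)^2\log^2T/T$ is attainable.

The regret enters twice. It determines the variance $s^2$ needed to mask the errors, and by (7) it determines how well one can predict at that noise level.

*Proof:* The left side of (11) is always at most $C$. Suppose $\lceil\lambda/(1-\rho)\rceil>n$. Since $\lambda\le\log n$, we then have $n\le C$ and $r\ge c$, so (11) holds. We may thus assume $J=\lceil\lambda/(1-\rho)\rceil$.

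By A4), (3), and Lemma 1, the trajectory of each run satisfies $\Gamma_Q\le Ck$ with probability at least $1-\delta$. By (5), with probability at least $1-6\delta$,

$$\sum_{T-2n<t\le T}\|z_t-x_t^*\|^2\le C(k+\lambda)+JM^2\le R.$$

Since $k+\lambda\le2k\lambda$, (10) gives $\mathbb E\|x_t-x_t^*\|^2\le Cr^2\lambda^2$ for $t>T-J$. The earlier rounds contribute at most $C\rho^J\le C\delta$ to (2). This proves (11).

For the last claim, take $r=(1+D)/\sqrt{\lfloor T/2\rfloor}$. If this exceeds $1/e$, the claim is trivial. ■

*Remark 1:* There is also a version for individual trajectories. Suppose that every length-$n$ window of a deterministic $x^*$ satisfies $1+D_n\le r\sqrt n$. Summing (7) over the windows gives $\sum_{t=n}^Np_t\le CNs^2k/n$. For $N\ge4n$, the bound (11) therefore holds on average over $T\in[2n,N]$, even when the worst losses are chosen separately for each $T$.

### C. Forgetting-Factor Regret Without a Horizon

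Suppose that certificates $(n,r_n)$ are known for some set of integers $n$. Let $\bar r(t)$ be the least $r_n$ with $n\le t$, or $1/e$ if there is none.

*Theorem 2:* Under A1)–A4), there is an algorithm that uses no horizon and satisfies, for every $t$,

$$\mathbb E[f_t(x_t)-f_t(x_t^*)]\le C\,\bar r(t/4)\log\frac1{\bar r(t/4)}.\tag{12}$$

In particular, suppose that $\mathbb ED_n(x^*_{1:n})\le k_n$ for a known sequence with $\liminf_n k_n/\sqrt n=0$. Then $\lim_{T\to\infty}\mathbb E[\text{regret}_T^F]=0$.

The new difficulty is that any round may be the last, while Algorithm 1 learns only at its own unreliable points. We play those points rarely and at random.

*Proof:* For $i\ge1$, take the best certificate $(n,r)$ with $n\le2^{i-1}$, and put $\beta_i=r\log(1/r)\le1/e$. Copy $i$ of Algorithm 1 is active on $[2^{i-1},2^{i+1})$ and restarts every $n$ rounds. If there is no such certificate, set $\beta_i=0$ and let copy $i$ predict arbitrarily.

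At a time $t\in[2^i,2^{i+1})$, proceed as follows.

- With probability $\beta_i$, play the point of copy $i$ and give the gradient to that copy only.
- With probability $\beta_{i+1}$, do the same for copy $i+1$.
- Otherwise, apply Algorithm 2 to the points of copy $i$, with the parameters (9) and $R=C_0(k+\lambda)/\beta_i$, and play $\hat x_t$.

The point $x_1$ is arbitrary. If $t=1$ or copy $i$ has no certificate, then (12) is trivial. Otherwise $\beta_{i+1}\le\beta_i$, because $r\log(1/r)$ increases on $(0,1/e]$. The window used by Algorithm 2 meets at most two runs of copy $i$. By (3), (6), and Lemma 1, the hypothesis of (8) holds. Hence (10) gives

$$\mathbb E\|x_t-x_t^*\|^2\le2M^2\beta_i+C\Big(r^2+\frac{r^2\lambda^2}{\beta_i}\Big)\le Cr\log(1/r).$$

Since $2^{i-1}>t/4$, this is (12).

Under the last hypothesis, the certificates $r_n=((1+k_n)/\sqrt n)^{1/3}$ give $\bar r(t)\to0$. The expected gaps then tend to zero, and so do their geometrically weighted sums (2). ■

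### D. A Stationary Process That Cannot Be Tracked

*Theorem 3:* Let $X$ be an interval and let $0<\sigma<L$. For every integer $m\ge1$ there is a stationary process $x^*$ in $X$ with the following properties.

a) One horizon-free algorithm satisfies, almost surely and for all losses and noises obeying A2) and A3),

$$\mathbb E[\text{regret}_T^D\mid x^*]\le C\big(1+\sqrt{T/m}\big)\log^{10}(2T),\qquad T\ge1.\tag{13}$$

b) Let the noises be independent $N(0,v^2)$, and let $T_1\ge1$ be arbitrary. There are integers $T_1<T_2<\cdots$ and random losses obeying A2), all drawn before the first round, such that every algorithm has

$$\mathbb E[\text{regret}^F_{T_i}]\ge c/m,\qquad i\ge1.\tag{14}$$

This holds even if the algorithm knows $T_i$ and the joint law of the minimizers and the losses.

With $m=1$, Theorem 3 shows that the exponent $1/2$ in Theorem 2 is sharp. With $1\le D\le\sqrt T$, $m=\lceil T/D^2\rceil$, and $T_1=T$, the dynamic regret is $O(D\log^{10}(2T))$ and the forgetting-factor regret is at least $cD^2/T$. Thus Theorem 1 is sharp up to logarithmic factors.

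The idea is as follows, for $m=1$ and ignoring logarithms. On $N$ rounds, a random jitter of the minimizer with amplitude $N^{-1/4}$ costs regret $\sqrt N$. By correlating the shapes of the losses with the jitter, one can hide any smaller displacement of the minimizer. A signal with $\sqrt N$ degrees of freedom per $N$ rounds can change by a constant at time $T$ while changing by only $N^{-1/4}$ at distance $N$. Its value at $T$ can thus be hidden.

To keep the regret small, the jitter must itself have few degrees of freedom on longer windows. It is then hidden by a weaker jitter at the next scale, and so on.

*Proof:* Rescaling $x$ and the losses, we may assume $v=1$, $\sigma=1-\gamma$, and $L=1+\gamma$ with $\gamma\in(0,1)$. We may also assume $X=[-M/2,M/2]$. Put $\kappa=\min\{1/100,M/14\}$.

*Step 1: The process.* For $0\le i\le j$, define

$$N_j=2^jm,\qquad\lambda_j=\lceil\log_2(4N_j)\rceil,\qquad h_j=\lceil2^{j/2}\rceil,\qquad a_j=\frac{\kappa\,2^{-j/4}}{(j+1)\sqrt m},$$

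$$\mu_{ij}=\frac{\gamma\,a_j}{24\,a_i\,\lambda_j^{5/2}},\qquad K_{ij}=\Big\lceil\frac{4\lambda_j}{\mu_{ij}^2}\Big\rceil.$$

Then $\lambda_j\ge j+2$ and $\sum_ja_j\le7\kappa/\sqrt m$, and $K_{ij}$ increases with $j$.

Choose a random phase $\omega=(\omega_j)$, with $\omega_j$ uniform modulo $N_j$ and $\omega_{j+1}\equiv\omega_j\pmod{N_j}$. The *$j$-blocks* are the integer intervals of length $N_j$ whose first element is congruent to $\omega_j$. Almost surely, any finite set of instants lies in a single block of some level.

The process will be a sum of components $i=0,1,\dots$. The *pages* of component $0$ are the $0$-blocks. For $i\ge1$, the pages of component $i$ are the $(i-1)$-blocks.

Fix $i$. For each $j\ge i$, we assign deterministic unit vectors $\theta_I\in\mathbb R^{K_{ij}}$ to the pages $I$ of a $j$-block, according to their positions. For $j=i$ there are one or two pages, and we take orthonormal vectors. For $j>i$, use the family of level $j-1$ on the first half of the block, and its image under an orthogonal map of $\mathbb R^{K_{ij}}$ on the second half. Choose the map so that

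$$|\langle\theta_I,\theta_{I'}\rangle|\le\mu_{ij}\quad\text{whenever }I,I'\text{ lie in different halves}.\tag{15}$$

This is possible because, by Lemma A1b), a random map fails with probability at most $4^j\cdot2e^{-2\lambda_j}<1$. The inner product of the vectors of two pages is the same in every block containing both. It defines a positive semidefinite kernel $c_i(I,I')$.

Let $G_0=1$ and $G_i=16\lambda_ih_i$ for $i\ge1$. Given $\omega$, attach a centered Gaussian vector $Z_{i,I}\in\mathbb R^{G_i}$ to each page $I$ of component $i$. Each coordinate is a Gaussian process in $I$ with covariance $c_i$. Different coordinates and different components are independent.

Attach also an integer vector $\alpha_{i,t}\in\mathbb Z^{G_i}$ to each instant, depending only on its position in its page. Take $\alpha_{0,t}=1$. For $i\ge1$, Lemma A2 provides vectors with $\|\alpha_{i,t}\|_1=\lambda_i$ such that any $h_i$ or fewer of them within a page are linearly independent. Finally, set

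$$\chi_{i,t}(z)=a_i\cos\big(2\pi\langle\alpha_{i,t},\Phi(z)\rangle\big),\qquad x_t^*=\sum_{i\ge0}\chi_{i,t}(Z_{i,I_i(t)}),\tag{16}$$

where $I_i(t)$ is the page containing $t$.

This process takes values in $X$. It is stationary, because a time shift only shifts $\omega$ and so preserves its law. Each $\chi_{i,t}$ is $3\lambda_ia_i$-Lipschitz for the maximum norm.

*Step 2: Proof of a).* Consider a window of length $n\ge m$, and let $J$ be least with $N_J\ge n$. The window meets at most two $J$-blocks, and $N_J\le2n$. The components $i>J$ add up to at most $6a_J$ in absolute value. Dropping them causes a squared error of at most $36na_J^2\le C2^{J/2}$.

In the remaining components, round every coordinate of $\Phi(Z_{i,I})$ down to a multiple of $1/n$. This causes a squared error of at most $C\lambda_J^2/n\le C$. Within a $J$-block, a coordinate of $Z_{i,I}$ almost surely has the form $\langle\theta_I,\xi\rangle$ with a single $\xi\in\mathbb R^{K_{iJ}}$. Its rounded values are determined by at most $2n^2$ linear inequalities in $\xi$. By Lemma A1c), they form at most $(2n^2+1)^{K_{iJ}}$ patterns.

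Counting the phases as well, the logarithm of the number of rounded sequences is at most

$$\log N_J+2\log(2n^2+1)\sum_{i\le J}G_iK_{iJ}\le C\,2^{J/2}\lambda_J^{10}.$$

Here we used $G_iK_{iJ}\le C2^{J/2}\lambda_J^9/(i+1)^2$. Let $Q$ be uniform on these sequences. Taking a point mass for $\nu$ in (4) gives $\Gamma_Q\le C\sqrt{n/m}\,\log^{10}(2n)$ almost surely. For $n<m$, the point mass at the zero sequence gives $\Gamma_Q\le1$.

Run Algorithm 1 with $b_t=1$ on consecutive windows of lengths $1,2,4,\dots$. Integrating the tail bound (5) and summing over the windows proves (13).

*Step 3: Losses aimed at a time $T$.* Let $B_j$ be the $j$-block containing $T$. Put $A_0=B_0$ and $A_j=B_j\setminus B_{j-1}$, so that $A_j$ is a page of component $j$. Define

$$Y_j=Z_{j,A_j},\qquad\tilde Z_{j,I}=Z_{j,I}-c_j(I,A_j)Y_j.$$

Let $\mathcal S$ consist of $\omega$ and all the vectors $\tilde Z_{j,I}$. Given $\mathcal S$, the $Y_j$ are independent standard Gaussian vectors.

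For $t\in A_j$, write

$$x_t^*=\bar x_t+\Delta_t+\zeta_t,\qquad\bar x_t=\sum_{i\ne j}\chi_{i,t}(\tilde Z_{i,I_i(t)}),\qquad\zeta_t=\chi_{j,t}(Y_j).\tag{17}$$

The point $\bar x_t\in X$ is a function of $\mathcal S$. For $i>j$, the page $I_i(t)=B_{i-1}$ is uncorrelated with $A_i$, so component $i$ contributes nothing to $\Delta_t$. Hence $\Delta_t$ is a function of $\mathcal S,Y_0,\dots,Y_{j-1}$, and $\Delta_t=0$ on $A_0$.

Let $E_j$ be the event that $\|Y_i\|_\infty\le4\sqrt{\lambda_i}$ for all $i<j$, and let $E=\bigcap_jE_j$. Then $\mathbb P(E^c)\le\sum_i2G_ie^{-8\lambda_i}<0.01$. On $E_j$, (15) gives

$$|\Delta_t|\le\sum_{i<j}12\lambda_i^{3/2}a_i\mu_{ij}\le\gamma a_j/2,\qquad t\in A_j.\tag{18}$$

Let $j\ge1$. The vector $\Phi(Y_j)$ is uniform on the unit cube. Its inner products with linearly independent integer vectors are independent and uniform modulo one, since all their nontrivial joint Fourier coefficients vanish. Thus any $h_j$ of the variables $\zeta_t$, $t\in A_j$, are independent, with

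$$\mathbb E\zeta_t=0,\qquad\mathbb E\zeta_t^2=a_j^2/2,\qquad|\zeta_t|\le a_j.\tag{19}$$

Define the losses by $f_t(x_t^*)=0$ and $f_t'(x)=x-\bar x_t-\psi_t(x)$. For $t\in A_j$ with $j\ge1$, on the event $E_j$, take

$$\psi_t(x)=\zeta_t+\Delta_t\Big(1+\frac{2\zeta_t}{a_j^2}\big([x-\bar x_t-\Delta_t]_j-\zeta_t\big)\Big),\tag{20}$$

where $[\,\cdot\,]_j$ is the projection onto $[-a_j,a_j]$. In all other cases take the constant $\psi_t=x_t^*-\bar x_t$.

In every case $\psi_t(x_t^*)=\Delta_t+\zeta_t$, so $f_t'(x_t^*)=0$. By (18), $\psi_t$ is $\gamma$-Lipschitz, so A2) holds. By (18) and (19), the function (20) also satisfies

$$|\psi_t(x)|\le3a_j,\qquad\mathbb E[\psi_t(x)\mid\mathcal S,Y_0,\dots,Y_{j-1}]=0\quad\text{for every }x.\tag{21}$$

*Step 4: The value $x_T^*$ is hidden.* Let $0\le T_0<T$, and use the losses of Step 3 on $(T_0,T]$. For $t\le T_0$, allow $f_t'$ to be any continuous function determined by $\mathcal S$ and independent randomness. We claim that every algorithm satisfies

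$$\mathbb P\{|x_T-x_T^*|\ge a_0/2\}\ge0.3.\tag{22}$$

Fix the independent randomness, including that of the algorithm. For $-1\le j\le\infty$, consider the modified experiment in which $\psi_t$ is replaced by zero on $A_i\cap(T_0,T]$ whenever $i>j$ or $E_i$ fails. Let $\mathbb P_j$ be the resulting law of $(\mathcal S,Y_0,g_{1:T})$. The actual law is within $0.01$ of $\mathbb P_\infty$ in TV. Given $\mathcal S$, the laws $\mathbb P_j$ and $\mathbb P_\infty$ agree for all large $j$.

To compare $\mathbb P_j$ with $\mathbb P_{j-1}$ for $j\ge1$, condition on $\mathcal S,Y_0,\dots,Y_{j-1}$. The two experiments differ only if $E_j$ holds and $A_j$ meets $(T_0,T]$. In that case $A_j$ is the first half of $B_j$.

The rounds before $A_j\cap(T_0,T]$ either have $t\le T_0$ or lie outside $B_j$. The later rounds up to $T$ lie in $B_{j-1}$. In both groups, the functions $f_t'$ are the same in the two experiments and do not depend on $Y_j$. It therefore suffices to compare the observations

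$$x_t-\bar x_t-g_t=\psi_t(x_t)-\epsilon_t,\qquad t\in A_j\cap(T_0,T],$$

with pure noise. We have

$$N_ja_j^4\le\frac{\kappa^4}{(j+1)^4},\qquad N_ja_j^2\le\frac{\kappa^2h_j}{(j+1)^2}.$$

By (21), Lemma A3 applies with $a=3a_j$, $h=h_j$, and $\tau=49\kappa^2/(j+1)^2$. It gives $\mathrm{TV}(\mathbb P_j,\mathbb P_{j-1})\le98\kappa^2/(j+1)^2$.

For $j=0$, condition on $\mathcal S$ and $Y_0$. The conditional means of the feedback differ by at most $a_0$ in at most $m$ rounds. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_{-1})\le\kappa/2$. Altogether, the actual law is within

$$0.01+64\kappa^2+\kappa/2<0.03$$

of $\mathbb P_{-1}$.

Under $\mathbb P_{-1}$, the variable $x_T-\bar x_T$ is independent of $\zeta_T=x_T^*-\bar x_T$. The events $\{\zeta_T\ge a_0/2\}$ and $\{\zeta_T\le-a_0/2\}$ each have probability $1/3$. The event in (22) therefore has probability at least $1/3$ under $\mathbb P_{-1}$, which proves (22).

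*Step 5: One loss sequence for infinitely many times.* We construct the losses in stages. The first stage is Step 4 with $T_0=0$ and $T=T_1$.

After a stage ending at $T$, use Lemma A1d) to redefine its losses as a measurable function of $x^*_{1:T}$ and a fresh uniform variable. This preserves the joint law of $(x^*_{1:T},f_{1:T})$. Thus, when a stage starts after time $T_0\ge1$, we have

$$(f_1',\dots,f_{T_0}')=F(x^*_{1:T_0},U).$$

Here $U$ is uniform on a cube and independent of the construction in Step 1. The map $F$ is measurable, with values in the separable Banach space $C(X)^{T_0}$.

Such a map is a limit in probability of continuous maps. Choose a continuous $\tilde F$ on the compact domain of $F$ such that $\|F-\tilde F\|_\infty\le0.01/\sqrt{T_0}$ with probability at least $0.99$.

Now apply Step 3 with a large $T$. If $t\le T_0$ lies in $A_j$, then $N_j>T-T_0$, and on $E$ we have $|x_t^*-\bar x_t|\le2a_j$. This bound tends to zero as $T\to\infty$. By uniform continuity we can fix $T$ such that, with probability at least $0.98$,

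$$\|F(x^*_{1:T_0},U)-\tilde F(\bar x_{1:T_0},U)\|_\infty\le0.02/\sqrt{T_0}.$$

Use the losses of Step 3 on $(T_0,T]$. Replace the first $T_0$ derivatives by $\tilde F(\bar x_{1:T_0},U)$. By Pinsker's inequality, this changes the joint law of the minimizers and the history by at most $0.02+0.01$ in TV. Step 4 applies after the replacement.

Hence, with the original losses, every algorithm has $|x_T-x_T^*|\ge a_0/2$ with probability at least $1/4$. Therefore

$$\mathbb E[\text{regret}_T^F]\ge\frac{1-\gamma}2\cdot\frac{a_0^2}{16}=\frac{(1-\gamma)\kappa^2}{32\,m}.$$

The choice of $T$ did not involve the algorithm. Taking it as the next $T_i$ and continuing proves b). ■

## III. Illustrative Examples

*Example 1 (Entropy of the trajectories):* Suppose that $x^*_{1:n}$ always lies within squared distance $H_n\ge1$ of a known set of at most $e^{H_n}$ sequences in $X^n$. The uniform measure on this set has $\Gamma_Q\le2H_n$, so Lemma 2 gives an algorithm with $D_n\le CH_n$. By Theorem 2, a stationary process can be tracked whenever

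$$\liminf_nH_n/\sqrt n=0.$$

For instance, the minimizer may switch among finitely many points, with $e^{o(\sqrt n)}$ possible switching patterns of length $n$. It may jump in every round, which the vanishing-variation conditions of [1] exclude. In contrast, the process of Theorem 3 has $H_n=O(\sqrt n\log^{10}n)$. The condition $H_n=o(n)$ is therefore not enough.

*Example 2 (Parametric motion):* Let $x_t^*=\Psi_t(\vartheta)$ be stationary, where $\vartheta$ has an unknown law on a known bounded subset of $\mathbb R^p$. Suppose that the maps $\Psi_t$ are known and that their Lipschitz constants grow polynomially in $t$. One instance is the chirp $\cos(2\pi(\vartheta_0+\vartheta_1t+\vartheta_2t^2))$, with independent uniform $\vartheta_0,\vartheta_1$ and unknown $\vartheta_2$.

A grid of parameters gives $H_n=O(\log n)$. Theorem 1 then yields $\mathbb E[\text{regret}_T^F]=O(\log^4T/T)$. Up to logarithms, this is the rate for estimating a constant minimizer.

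*Example 3 (Condition number one):* Let $L=\sigma$, with independent $N(0,v^2I)$ noises. Then $g_t+\sigma(x-x_t)$ is a noisy gradient at any point $x$, so $\mathcal A$ can be simulated on past data.

At time $t$, draw $l$ uniformly from $\{1,\dots,t\}$. Simulate $\mathcal A$ with horizon $t$ from time $t-l+1$, and play its $l$th point. By A4), the expected gap equals $\mathbb ED_t(x^*_{1:t})/t$. Every sublinear dynamic regret thus gives tracking.

In particular, the process of Theorem 3 with $m=1$ is tracked with error $O(T^{-1/2}\log^{10}T)$ under known quadratic losses. The impossibility in that theorem is caused entirely by the uncertainty in the curvature, however small.

## IV. Concluding Remarks

For stationary minimizers and losses of unknown shape, the worst-case relation between the two regrets is quadratic. Dynamic regret $D_T$ guarantees forgetting-factor regret of order $D_T^2/T$ and, in general, nothing better, up to logarithmic factors. The boundary for tracking lies at $\sqrt T$, whereas for known quadratic losses it lies at $T$.

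The results have several limits. The condition $o(\sqrt T)$ is sharp as a condition on the regret, but we do not claim that it is necessary for each individual process. The range between $o(\sqrt T)$ and $\sqrt T\log^{10}T$ is not settled. The horizon-free rate (12) is the square root of (11), and we do not know whether this loss is necessary. The conversions integrate over trajectories and need not be computationally efficient. Finally, the upper bounds use A2), so nonsmooth losses and active constraints remain open.

## Appendix

*Lemma A1 (Standard facts):*

a) (See [21].) For probability measures $\nu,Q$ and a $\nu$-integrable function $h$, we have $\log\int e^h\,dQ\ge\int h\,d\nu-\mathrm{KL}(\nu\|Q)$. For bounded $h$, equality holds when $d\nu\propto e^hdQ$.

b) (See [22].) If $\theta$ is uniform on the unit sphere of $\mathbb R^K$ and $\theta'$ is a unit vector, then $\mathbb P\{|\langle\theta,\theta'\rangle|>\mu\}\le2e^{-K\mu^2/2}$.

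c) (See [23].) As $\xi$ ranges over $\mathbb R^K$, a list of $q$ inequalities $\langle\theta_l,\xi\rangle\ge c_l$ has at most $(q+1)^K$ patterns of truth values.

d) (See [24].) For random elements $V,W$ of Polish spaces, there is a measurable $F$ such that $(V,F(V,U))$ has the law of $(V,W)$. Here $U$ is uniform on $[0,1]$ and independent of $V$.

The next lemma is the usual unique-neighbor argument for random sparse matrices.

*Lemma A2:* Let $n,h,\lambda$ be positive integers with $2^\lambda\ge4n$, and let $G=16\lambda h$. There are $n$ vectors in $\mathbb Z^G$ of $\ell_1$-norm $\lambda$, any $h$ or fewer of which are linearly independent.

*Proof:* Let each vector be a sum of $\lambda$ independent, uniformly chosen standard basis vectors. A subfamily of size $q\le h$ involves $\lambda q$ draws. Each draw repeats an earlier one with conditional probability at most $1/16$. So at least half of them are repeats with probability at most $2^{\lambda q}16^{-\lambda q/2}=2^{-\lambda q}$.

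Since $\sum_{q\ge1}n^q2^{-\lambda q}<1$, some outcome avoids this for every subfamily. In each subfamily, some basis vector is then drawn exactly once. This excludes a linear relation whose support is that subfamily. ■

*Lemma A3:* Let $\psi_1,\dots,\psi_n:X\to[-a,a]$ be random functions, where $a\le1$. Assume that any $h\ge1$ or fewer of them are independent and that $\mathbb E\psi_t(x)=0$ for all $t,x$. Let $y_t=\psi_t(x_t)+\epsilon_t$, where $x_t$ is a function of $y_{1:t-1}$ and the $\epsilon_t$ are standard normal, independent of each other and of $\psi$. Suppose that

$$na^4\le\tau^2,\qquad2ena^2\le\tau h,\qquad\tau\le1/4.$$

Then the law of $y_{1:n}$ is within $2\tau$ of $N(0,I_n)$ in TV.

*Proof:* Put $\Lambda_t=\exp(\psi_t(x_t)y_t-\psi_t(x_t)^2/2)-1$. Let $\mathbb E_\psi$ average over the functions with $y$ fixed, and put $\bar\Lambda_t=\mathbb E_\psi\Lambda_t$. Let $S_q$ be the elementary symmetric polynomial of degree $q$. The density of $y_{1:n}$ relative to $N(0,I_n)$ is

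$$\mathbb E_\psi\prod_t(1+\Lambda_t)=1+\sum_{1\le q\le h}S_q(\bar\Lambda)+\sum_{q>h}\mathbb E_\psi S_q(\Lambda).\tag{23}$$

Here we used $h$-wise independence, noting that fixing $y$ fixes all the $x_t$.

Now let $y\sim N(0,I_n)$. For fixed $\psi$, the $\Lambda_t$ are martingale differences with conditional variances $e^{\psi_t(x_t)^2}-1\le2a^2$. The $\bar\Lambda_t$ are martingale differences too. With $\tilde\psi$ an independent copy of $\psi$, their conditional variances are

$$\mathbb E_{\psi,\tilde\psi}\,e^{\psi_t(x_t)\tilde\psi_t(x_t)}-1\le a^4.$$

This follows from the zero means and from $e^u\le1+u+u^2$ on $[-1,1]$.

For any martingale differences $\xi_t$ with conditional variances at most $V$, we have

$$S_q(\xi_{1:t})=S_q(\xi_{1:t-1})+S_{q-1}(\xi_{1:t-1})\,\xi_t.$$

The two terms are orthogonal, so induction gives $\mathbb ES_q(\xi_{1:n})^2\le\binom nqV^q$. By Minkowski's inequality, the $L^2$ distance of (23) from $1$ is at most

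$$\sum_{q\ge1}(na^4)^{q/2}+\sum_{q>h}\Big(\frac{2ena^2}q\Big)^{q/2}\le\sum_{q\ge1}\tau^q+\sum_{q\ge2}\tau^{q/2}\le4\tau.$$

The TV distance is at most half of this. ■
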